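# Wide networks trained on heavily corrupted inputs are centroid classifiers only inside a sharp window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite-width multi-layer perceptrons (MLPs) trained on heavily corrupted inputs were recently predicted to classify clean inputs by the nearest class mean. That prediction rests on a first-order expansion at a fixed number $N$ of examples. Here we prove a limit theorem for the outputs when $N$ grows as a power of the feature dimension $d$. It allows arbitrary normalized datasets and any depth, and it has no fitted constants. It covers general additive and replacement noise for $N\le d^{2-\delta}$, and additive Gaussian noise for every polynomial $N$. For Gaussian noise we determine, up to its boundary, the set of scaling exponents for which the centroid rule holds. This window closes at $N=d^2,d^3,\dots$. On one side the network guesses at random. On the other it passes through a hierarchy of higher-moment rules, which can reverse the centroid decision with probability tending to one.

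## I. Introduction

Measured features are often degraded while their labels remain trustworthy. Weak input noise has long been understood as a regularizer [2], and wide networks are known to train under random input masks [3]. Tahmassebpur, Bhuiyan, Kim and Lesser [1] studied the opposite limit, in which only a fraction $\epsilon\ll1$ of the signal survives. They expanded the neural tangent kernel (NTK) predictor [4] to first order in $\epsilon$ and $d^{-1/2}$, and found a centroid classifier on top of a Gaussian background. They note that the expansion need not be uniform in $N$, and argue that higher orders mainly rescale the centroid score.

Kernel regression with growing $N$ has been approached in several ways. For $N\asymp d$ the kernel linearizes [5], and decision functions on mixture data are asymptotically normal [6]. For $N=d^\kappa$ the predictor fits polynomials of increasing degree, and its risk has multiple peaks [7–9]. The risk is governed by an effective ridge [10,11], which also enters the replica theory of distribution shift [12]. Related expansions have recently been applied to denoisers trained on noisy inputs [13,14].

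These works concern typical test inputs or averaged risks. A clean input, however, lies about $\sqrt d$ standard deviations away from the corrupted data along the informative directions. A degree-$k$ error that is negligible in mean square can therefore be amplified by $d^{k/2}$ and decide the classification. So the question remains: for which $N$ and $\epsilon$ is the network really a centroid classifier?

In this paper we answer that question. Theorem 1 gives the law of the outputs at a clean point. It turns the formula of Ref. [1] into a theorem, extends it to polynomial $N$, and supplies the terms that eventually overtake the centroid score. Theorem 2 gives the phase diagram, including a converse. In particular, higher orders do change the decision.

Section II fixes the setting, Sec. III presents the results, and Sec. IV discusses their limits. The remaining proofs are in the Appendices.

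## II. Corruption models and setup

There are $C\ge2$ classes, with $C$ fixed, and each contains $N/C$ of the clean inputs $x_1,\dots,x_N\in\mathbb R^d$. These inputs and the test point $x_*$ are deterministic. As in Ref. [1], each satisfies $\sum_jx_j=0$ and $\sum_jx_j^2=d$.

Let $\xi$ have mean zero, variance one, finite moments of all orders and infinite support. Put $p=1-\epsilon$. Features are corrupted independently, in one of two ways:

- *Additive noise:* $z_{\chi j}=\epsilon x_{\chi j}+p\,\xi_{\chi j}$.
- *Replacement noise:* $z_{\chi j}=x_{\chi j}$ with probability $\epsilon$, and $z_{\chi j}=\xi_{\chi j}$ otherwise.

By *Gaussian noise* we mean additive noise with Gaussian $\xi$. In all other cases we assume that the clean entries are bounded by a constant.

The MLP has depth $L\ge2$ and initialization variances $C_b,C_w>0$. Its activation $\sigma$ is locally Lipschitz with a polynomially bounded derivative, and solves no nontrivial homogeneous linear ODE with constant coefficients. This includes ReLU, erf, tanh, GELU and Swish. The NTK $\Theta=\Theta^{(L)}$ is defined by $K^{(1)}=\Theta^{(1)}=C_b+C_w\,z\cdot z'/d$ and

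$$K^{(\ell+1)}=C_b+C_w\langle\sigma\sigma\rangle_{K^{(\ell)}},\qquad \Theta^{(\ell+1)}=K^{(\ell+1)}+C_w\langle\sigma'\sigma'\rangle_{K^{(\ell)}}\Theta^{(\ell)},$$

where $\langle\cdot\rangle_K$ is the bivariate Gaussian average with covariance $K$. After training with squared loss, the initialization-averaged logits are

$$f_i(x_*)=\boldsymbol\theta_*\cdot\boldsymbol\Theta^{-1}\boldsymbol y_i .$$

Here $\boldsymbol\Theta=[\Theta(z_\chi,z_{\chi'})]$, $\boldsymbol\theta_*=[\Theta(x_*,z_\chi)]$, and $\boldsymbol y_i$ is the indicator of class $i$.

## III. Analytical treatment

### A. The output at polynomial sample size

The data enter through the overlaps $\rho_\chi=x_*\cdot x_\chi/d$. Define scores $\pi_{ik}$ by the Taylor expansion

$$\frac{\sum_{\chi\in i}e^{t\rho_\chi}}{\sum_\chi e^{t\rho_\chi}}=\frac1C+\sum_{k\ge1}\pi_{ik}t^k .$$

Writing $\langle\cdot\rangle_i$ and $\langle\cdot\rangle$ for class and global averages,

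$$\pi_{i1}=\frac{\langle\rho\rangle_i-\langle\rho\rangle}{C},\qquad \pi_{i2}=\frac{\langle(\rho-\langle\rho\rangle)^2\rangle_i-\langle(\rho-\langle\rho\rangle)^2\rangle}{2C}.$$

We call $\arg\max_i\pi_{ik}$ the *order-$k$ rule*. Order one is the centroid rule.

The architecture enters through the expansion $\Theta(z,z')=\sum_ka_k(z\cdot z'/d)^k$ for $|z|^2=|z'|^2=d$. All $a_k$ are positive by Lemma 1. Fix an integer $J$ with $N\le d^J$, and let $s>0$ be the unique solution of

$$s=\sum_{k\ge1}a_k(1-\beta_k),\qquad \beta_k=\frac{Nk!\,a_k}{s\,d^k+Nk!\,a_k}\ \ (k\le J),\qquad\beta_k=0\ \ (k>J).\tag{1}$$

Set

$$\Gamma=\frac1s\sum_{k=1}^Ja_k\beta_k(1-\beta_k),\qquad V=\frac\Gamma{1-\Gamma},\qquad \mathcal S=\sum_{k=1}^J\epsilon^k\min(N,d^k).$$

The quantities $s$ and $V$ are the familiar effective ridge and noise amplification of kernel regression [10,11]. They satisfy

$$\beta_k\asymp\min(1,N/d^k),\qquad V\asymp\sum_{k=1}^J\min(N/d^k,\,d^k/N).\tag{2}$$

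**Theorem 1.** *Fix $J$ and $\delta>0$. Let $d,N\to\infty$ with $N\le d^J$ and $\epsilon^2\min(N,d)\le d^{-\delta}$. Unless the noise is Gaussian, assume also $N\le d^{2-\delta}$. Then, for every sequence of training sets and test points,*

$$f_i(x_*)-\frac1C\sum_jf_j(x_*)=\sum_{k=1}^J\beta_k(\epsilon d)^k\pi_{ik}+\sqrt{\frac VC}\,\hat\xi_i+o_P(\mathcal S+\sqrt V),\tag{3}$$

*where $\hat\xi$ converges in law to $\mathcal N(0,I-\mathbf 1\mathbf 1^{\mathsf T}/C)$.*

For $N=o(d)$ the leading terms are

$$\frac{a_1}s\left[\frac{\epsilon N}C\big(\langle\rho\rangle_i-\langle\rho\rangle\big)+\sqrt{\frac{N/C}d}\,\hat\xi_i\right],$$

which is the formula of Ref. [1]. For $N\asymp d$, the regime of the experiments in Ref. [1], Eq. (3) gives the signal and noise coefficients that were fitted there.

### B. Phase diagram

Let $N=d^{\kappa+o(1)}$ and $\epsilon=d^{-\gamma+o(1)}$, with $\kappa,\gamma>0$. Define

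$$\gamma_-=\max\{\tfrac12\min(\kappa,1),\ \min(\kappa-1,1)\},\qquad \gamma_+=\min(\kappa,1)+\tfrac12\operatorname{dist}(\kappa,\{1,2,\dots\}).$$

A rule *has a margin* if its largest score exceeds all the others by a fixed positive constant.

**Theorem 2.** *For Gaussian noise:*

*(a) If $\gamma>\gamma_+$, each class is predicted with probability tending to $1/C$.*

*(b) If $\gamma_-<\gamma<\gamma_+$, the network agrees with the centroid rule with probability tending to one, whenever that rule has a margin.*

*(c) If $\frac12<\gamma<\gamma_-$ and $\kappa-\gamma\notin\mathbb Z$, the same holds for the rule of order $k=\lceil\kappa-\gamma\rceil\ge2$.*

*(d) If $\gamma<\gamma_-$ and $\gamma\ne\frac12$, there is a sequence of two-class problems with these exponents on which the centroid rule has a margin, yet the network returns the other class with probability tending to one.*

*Parts (a)–(c) hold for all noise models of Sec. II when $\kappa<2$.*

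*Proof.* Take $J>\kappa$. Theorem 1 applies when $\gamma>\frac12\min(\kappa,1)$. By Eq. (2), $\beta_k(\epsilon d)^k$ has exponent $\min(\kappa,k)-k\gamma$, and $\sqrt V$ has exponent $-\frac12\operatorname{dist}(\kappa,\{1,2,\dots\})$.

Passing from $k$ to $k+1$ changes the first exponent by $\min\{1,(\kappa-k)_+\}-\gamma$. So $k=1$ dominates when $\gamma>\gamma_-$, and comparing it with $\sqrt V$ gives (a) and (b). In case (c), the dominant term is $k=\lceil\kappa-\gamma\rceil$. It diverges, while $V$ is bounded.

For (d) with $\gamma>\frac12$, take $x=\rho x_*+\sqrt{1-\rho^2}\,x_\perp$, where $x_\perp$ is normalized and orthogonal to $x_*$. Let $\rho$ be uniform on $J+1$ points of $[-1,1]$. At each point, give class 1 the fraction $(1+g(\rho))/2$ of the examples, with $\langle g\rangle=0$. Then $\pi_{1k}=\langle gA_k\rangle$ for a polynomial $A_k$ of degree exactly $k$. Since $1,A_1,\dots,A_J$ form a basis, some small rational $g$ gives $\pi_{11}>0$ and $\pi_{1k}<0$ for $2\le k\le J$. The term $k=2$ dominates $k=1$, so class 2 wins.

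The case $\gamma<\frac12$ is proved in Appendix F. ∎

The centroid window is thus as follows, where $\ll$ means smaller by a power of $d$.

| Sample size | Window |
|---|---|
| $N\le d$ | $(Nd)^{-1/2}\ll\epsilon\ll N^{-1/2}$ |
| $d\le N\le d^{3/2}$ | $(Nd)^{-1/2}\ll\epsilon\ll d^{-1/2}$ |
| $d^{3/2}\le N\le d^2$ | $\sqrt N/d^2\ll\epsilon\ll d/N$ |
| $N\ge d^2$ | $\sqrt V/d\ll\epsilon\ll1/d$ |

As an example, let the two classes consist of copies of $x_*$ and $-x_*$. The generating function of the first class is $(1+\tanh t)/2$, whose cubic coefficient is negative. Take $\epsilon=d^{-3/4}$. With $N=d^{5/4}$ examples, the network classifies $x_*$ correctly with probability tending to one. With $N=d^3$ examples, it *misclassifies* $x_*$ with probability tending to one.

### C. Signal-to-noise ratio

For $N=o(d^{3/2})$ we have $\Gamma\sim\beta_1^2d/N$. The squared centroid term divided by $V/C$ is then

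$$\mathrm{SNR}\sim(1-\Gamma)\,\epsilon^2d\,\frac NC\,\big(\langle\rho\rangle_i-\langle\rho\rangle\big)^2 .$$

This proves the scaling law proposed in Ref. [1] and gives its constant. The law ends at $N\asymp d^{3/2}$. For $d^{3/2}\le N\le d^2$ the ratio is of order $\epsilon^2d^4/N$, and it *decreases* with $N$. Moreover, $V\gtrsim d^{-1/2}$ for all $d\le N\le d^J$. Hence, for Gaussian noise with $\epsilon=o(d^{-5/4})$, no polynomial amount of data lifts the network above chance.

### D. Origin of the higher-order rules

For Gaussian noise, the posterior probability of class $i$ at an input $z$ is a softmax of $\epsilon\,x_\chi\cdot z/p^2$. Its argument is of size $\epsilon\sqrt d$ on the training inputs, but of size $\epsilon d$ at a clean point. The network learns a fraction $\beta_k$ of the degree-$k$ Taylor term of this function. When $\epsilon d\gg1$, it evaluates the truncated series far outside the range in which the series is accurate.

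## IV. Discussion and outlook

The centroid mechanism of Ref. [1] survives far beyond fixed $N$, but it has a definite domain. More corrupted data can move a network out of that domain in either direction, toward guessing or toward a confident higher-moment decision.

Our results concern infinite width and squared loss. Three questions remain open within that setting. We have not treated non-Gaussian noise for $\kappa\ge2$. For $\gamma<\frac12\min(\kappa,1)$ we show that the centroid rule fails, but give no general formula for what replaces it. Finally, Theorem 2 leaves out the phase boundaries, including the line $\gamma=\frac12$ for $\kappa>\frac32$.

## Appendix A: Reduction to a polynomial kernel

**Conventions.** Fix $v\in\mathbb R^C$ with $\sum_iv_i=0$, and put $y_\chi=v_i$ for $\chi\in i$. Define

$$\pi_k=\sum_iv_i\pi_{ik},\qquad w=\boldsymbol\Theta^{-1}\boldsymbol\theta_*,\qquad F=\sum_iv_if_i(x_*)=w\cdot y .$$

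All decompositions below are linear in $v$, so by the Cramér–Wold theorem it suffices to treat $F$. An overline denotes an average over $\chi$, unless defined otherwise, and $c$ denotes a small positive constant. Put

$$\tau=\epsilon\sqrt d,\qquad\epsilon_1=\epsilon+d^{-1/2},\qquad q=|z|^2/d,\qquad t=z\cdot z'/d .$$

For deterministic $Y$, we write $X\prec Y$ or $X=O_\prec(Y)$ if $(\mathbb E|X|^r)^{1/r}\le d^\vartheta Y$ for all fixed $r,\vartheta>0$ and large $d$. Then $|X|\le d^\vartheta Y$ outside an event whose probability is smaller than every power of $1/d$.

We use Burkholder's inequality in the form $\|\sum_j\Delta_j\|_{L^r}^2\lesssim\sum_j\|\Delta_j\|_{L^r}^2$, for Hilbert-space martingale differences and $r\ge2$.

Write $z_\chi=\epsilon x_\chi+n_\chi$. The entries $n_{\chi j}$ are independent and centered, with bounded moments and variance $1+O(\epsilon)$. By Burkholder's inequality, linear forms and off-diagonal bilinear forms in them are bounded in $L^r$ by a constant times the Euclidean norm of their coefficients. In every $L^r$, therefore,

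$$q_\chi-1,\ \ t_{*\chi},\ \ t_{\chi\chi'}=O(\epsilon_1)\quad(\chi\neq\chi'),\qquad q_\chi-\mathbb Eq_\chi=O(d^{-1/2}).\tag{A1}$$

Also, $\mathbb Eq_\chi$ does not depend on $\chi$.

**Lemma 1.** *We have $\Theta=\theta(q,q',t)=\sum_ka_k(q,q')t^k$, with positive semidefinite kernels $a_k$. The function $\theta$ is smooth near $(1,1,0)$, and $\theta(q,q,q)$ is smooth near $1$. For all $k$ and $D$, the matrix $[\partial_q^i\partial_{q'}^ja_k(1,1)]_{0\le i,j\le D}$ is positive definite.*

*Proof.* Call a series in $t$ with positive semidefinite coefficients *admissible*. Sums and products of admissible series are admissible. Mehler's formula gives

$$\langle\sigma\sigma\rangle_K=\sum_nh_n(q)h_n(q')K^n$$

with smooth $h_n$, and similarly for $\sigma'$. Hence $K^{(\ell)}-C_b$ and $\Theta^{(\ell)}-K^{(\ell)}$ are admissible.

We prove smoothness and definiteness together, by induction on $\ell$. The linear coefficient of $K^{(\ell)}$ is positive, so the $2\times2$ covariance at $(1,1,0)$ is nonsingular. Gaussian averages of polynomially bounded functions are smooth in a nonsingular covariance. This gives smoothness at the next layer, and the one-dimensional version gives it on the diagonal.

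For definiteness at the second layer, let $\sigma_q=\sigma*\mathcal N(0,C_wq)$ and $b\sim\mathcal N(0,C_b)$. Then

$$K^{(2)}=C_b+C_w\sum_k\frac{(C_wt)^k}{k!}\,\mathbb E\,\sigma_q^{(k)}(b)\sigma_{q'}^{(k)}(b),\qquad\partial_q^j\sigma_q^{(k)}=(C_w/2)^j\sigma_q^{(k+2j)}.$$

A singular matrix would give a constant-coefficient ODE for $\sigma_1$. Gaussian convolution is injective, so $\sigma$ would solve it too.

For later layers, choose $n\ge1$ with $h_n(1)\neq0$. Then $K^{(\ell+1)}-C_wC_b^{n-1}h_n(q)h_n(q')K^{(\ell)}$ is admissible. Definiteness is preserved by multiplying by $h_n(q)h_n(q')$ and by adding a smooth admissible series. ∎

Fix a large integer $D\ge\max(J,2)$. For $k\le D$, choose vectors $\phi_{k0},\dots,\phi_{kD}$ with Gram matrix $[\partial_q^i\partial_{q'}^ja_k(1,1)/(i!j!)]$. They are linearly independent, and $|\phi_{k0}|^2=a_k$. Define

$$\phi_k(q)=\sum_{j\le D}\phi_{kj}(q-1)^j,\qquad\Phi(z)=\bigoplus_{k\le D}\phi_k(q)\otimes(z/\sqrt d)^{\otimes k}\in\mathcal H .$$

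Then $\langle\Phi(z),\Phi(z')\rangle$ is the Taylor polynomial of $\theta$ of degree $D$ in each variable. Each $g\in\mathcal H$ defines a function $g(z)=\langle g,\Phi(z)\rangle$. We use two properties.

- **(P1)** $\Phi$ is a polynomial of degree at most $3D$, and its $r$-th derivative has norm $O(d^{-r/2}(1+q)^{2D})$.
- **(P2)** For $k\le D$, the function $\langle A,(z/\sqrt d)^{\otimes k}\rangle$ is represented by an element of block $k$ with norm $O(|A|)$. This follows from the independence of the $\phi_{kj}$.

Near $q=1$, put $\lambda(q)=\theta(q,q,q)-\|\Phi(z)\|^2$, so that $\lambda(1)=\sum_{k>D}a_k>0$. Extend $\lambda$ smoothly, with bounded derivatives and values in $[\lambda(1)/2,2\lambda(1)]$.

From now on we replace $\boldsymbol\Theta$ by $[\langle\Phi_\chi,\Phi_{\chi'}\rangle+\lambda_\chi\delta_{\chi\chi'}]$ and $\boldsymbol\theta_*$ by $[\langle\Phi_*,\Phi_\chi\rangle]$. The new $w$ minimizes

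$$\mathcal E=\Big\|\Phi_*-\sum_\chi w_\chi\Phi_\chi\Big\|^2+\sum_\chi\lambda_\chi w_\chi^2,\tag{A2}$$

so $|w|$ and $\|\boldsymbol\Theta^{-1}\|$ are bounded. By (A1), with probability tending to one, every entry has changed by at most $d^\vartheta\epsilon_1^{D+1}$. Since $\epsilon_1\le d^{-c}$, for large $D$ the original matrix is invertible and $F$ has changed by $O(N^{3/2}d^\vartheta\epsilon_1^{D+1})=o(1/d)$. This is negligible.

## Appendix B: Small training sets

Suppose that $N\le\sqrt d/\log d$ or $\tau\ge d^{-\delta/8}$. In the second case, the hypothesis of Theorem 1 gives $N\le d^{1-3\delta/4}$. In both cases,

$$N\epsilon_1^2\to0,\qquad\epsilon_1+N^{3/2}\epsilon_1^2=o\big(N\epsilon+\sqrt{N/d}\big).\tag{B1}$$

Moreover, $s\to s_0=\sum_{k\ge1}a_k$, $\beta_1\sim Na_1/(s_0d)$, $V\sim a_1^2N/(s_0^2d)$ and $\mathcal S\sim N\epsilon$. The terms $k\ge2$ of Eq. (3) are $o(\mathcal S)$.

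In this appendix, bounds hold in every $L^r$. With $a'=\partial_q\theta(1,1,0)$, we have

$$\boldsymbol\Theta_{\chi\chi'}=a_0+a'(q_\chi+q_{\chi'}-2)+a_1t_{\chi\chi'}+O(\epsilon_1^2)\quad(\chi\ne\chi'),\qquad\boldsymbol\Theta_{\chi\chi}=a_0+s_0+O(\epsilon_1).$$

The first expansion also applies to $\boldsymbol\theta_*$. Put $w_0=a_0/(s_0+Na_0)$, $r=\boldsymbol\theta_*-w_0\boldsymbol\Theta\mathbf 1$ and $r'=\boldsymbol\Theta y-s_0y$. Since $\sum y_\chi=0$, we have the exact identity

$$s_0F=y\cdot r-r'\cdot\boldsymbol\Theta^{-1}r .$$

The expansions give

$$r_\chi=a_1t_{*\chi}-w_0a'\sum_{\chi'}(q_{\chi'}-1)-w_0a_1\sum_{\chi'\ne\chi}t_{\chi\chi'}+O(\epsilon_1/N+\epsilon_1^2),$$

$$r'_\chi=a'\sum_{\chi'}y_{\chi'}q_{\chi'}+a_1\sum_{\chi'\ne\chi}t_{\chi\chi'}y_{\chi'}+O(\epsilon_1+N\epsilon_1^2).$$

Substituting $z=\epsilon x+n$ shows that $r_\chi=O(\epsilon_1)$, that $r'_\chi=O(\sqrt N\epsilon_1)$, and that $w_0\sum_{\chi\ne\chi'}y_\chi t_{\chi\chi'}=O(\epsilon_1+N\epsilon_1^2)$. Therefore

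$$s_0F=a_1N\epsilon\,\pi_1+\frac{a_1}d\sum_\chi y_\chi\,x_*\cdot n_\chi+O(\epsilon_1+N^{3/2}\epsilon_1^2).$$

The middle term has variance $(1+o(1))a_1^2N|v|^2/(Cd)$. It is asymptotically normal by Lyapunov's theorem. With (B1), this proves Theorem 1 in this regime.

## Appendix C: Cavity analysis for large training sets

In Appendices C–E we assume $N\ge\sqrt d/\log d$ and $\tau\le d^{-\delta/8}$. The leave-one-out method we use is standard in random matrix theory [15].

### 1. Polynomials of the noise

Let $Q$ be the law of $d$ independent copies of $\xi$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|_r$ refer to $L^r(Q)$, while $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathcal H$. Polynomials $g$ of bounded degree satisfy

$$\|g\|_r\lesssim\|g\|_2,\qquad\operatorname{Var}_Qg\lesssim\mathbb E_Q|\nabla g|^2.\tag{C1}$$

For the first bound, expand the $j$-th martingale difference of $g$ in orthonormal polynomials of $z_j$. The coefficients have lower degree, so Burkholder's inequality and induction on the degree apply. The second bound follows from the Efron–Stein inequality and the equivalence of norms on one-variable polynomials modulo constants.

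Since $\xi$ has infinite support, for every $n$ there are bounded functions $h_0,\dots,h_n$ with $\mathbb Eh_a(\xi)\xi^b=\delta_{ab}$ for $a,b\le n$. One can take polynomials cut off outside a large interval.

For Gaussian noise, let $\Lambda_\chi$ be the density of $z_\chi$ with respect to $Q$. In the other cases we use a moment-matching substitute, in the spirit of the low-degree likelihood ratio [16]. The moments of $z_{\chi j}$ differ from those of $\xi$ by $O(\epsilon)$. So there are bounded mean-zero combinations $\psi_{\chi j}$ of the $h_a$ such that

$$\Lambda_\chi=\prod_j\big(1+\epsilon\psi_{\chi j}(z_j)\big)$$

is a probability density reproducing the first $n$ moments of every coordinate.

In all cases, $\Lambda_\chi$ is a product of $d$ independent mean-one factors, each equal to $1+O(\epsilon)$ in every $L^r$. For Gaussian noise, rotate $x_\chi$ to $\mathbf 1$ to see this. Burkholder's inequality gives

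$$\|\Lambda_\chi-1\|_r\lesssim\tau.\tag{C2}$$

Let $P$ be the law of $z_\chi$, its substitute $\Lambda_\chi Q$, or a mixture of such laws. Since $n$ is arbitrary, polynomials of bounded degree satisfy

$$\mathbb E_Pg=\mathbb E_Qg+O(\tau\|g\|_2),\qquad\|g\|_{L^r(P)}\lesssim\|g\|_2.\tag{C3}$$

### 2. An approximate solution at pure noise

**Lemma 2.** *Let $\psi_1,\dots,\psi_d$ be mean-zero functions of $\xi$ with bounded $L^2$ norms and $\sum_j\mathbb E\psi_j(\xi)\xi^2=0$. Put $\alpha_j=\mathbb E\psi_j(\xi)\xi$, and let $e_k[\psi]$ be the $k$-th elementary symmetric polynomial in the $\psi_j(z_j)$. Then, for $k\le D$,*

$$\mathbb E_Q\big[e_k[\psi]\,\Phi\big]=\phi_{k0}\otimes(\alpha/\sqrt d)^{\otimes k}+O(d^{-1/2}).$$

*Proof.* Only the moments $\mathbb E\psi_j\xi^a$ with $a\le3D$ matter, so we may take the $\psi_j$ uniformly bounded. For $t$ in a fixed small interval, $Q_t=\prod_j(1+t\psi_j)\,Q$ is a product probability measure. It has mean $t\alpha$, bounded moments and $\mathbb E_tq=1$.

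Replacing $\phi_k(q)$ by $\phi_{k0}$ therefore changes $\mathbb E_t\Phi$ by $O(d^{-1/2})$. Also, $\mathbb E_tz^{\otimes k}-(t\alpha)^{\otimes k}$ has bounded entries, which vanish except at the $O(d^{k-1})$ positions with a repeated index. Hence

$$\mathbb E_t\Phi=\bigoplus_kt^k\phi_{k0}\otimes(\alpha/\sqrt d)^{\otimes k}+O(d^{-1/2}).$$

Both sides are polynomials in $t$ of bounded degree, so the estimate holds for each coefficient. ∎

Write $e_k=e_k[\psi]$ for $\psi_j=x_{*j}\xi$. Lemma 2 applies because $\sum_jx_{*j}=0$. For Gaussian noise, we instead rotate $x_*$ to $\mathbf 1$ and use $\mathbb E\xi^3=0$. The $e_k$ are orthogonal, with $\|e_k\|_2^2=(1+O(1/d))\,d^k/k!$.

It is convenient to define $\beta_k$ by the formula in Eq. (1) for all $0\le k\le D$, with

$$s=\lambda(1)+\sum_{k=0}^Da_k(1-\beta_k),\qquad\zeta^2=\frac1s\sum_{k=0}^Da_k\beta_k(1-\beta_k).\tag{C4}$$

After division by $s$, the right side of the first equation is decreasing in $s$, with slope bounded away from zero on bounded intervals. An error in that equation therefore moves its solution by at most a constant multiple of the error. In particular, this $s$ differs from that of Eq. (1) by $O(1/N+1/d)$. It follows that

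$$\zeta^2=\beta_0^2/N+(1+o(1))\Gamma,\qquad d^{-1/2}\lesssim\zeta^2\lesssim V\log^2d,\qquad1-\zeta^2\gtrsim1.$$

Let $X_k$ be $(x_*/\sqrt d)^{\otimes k}$ with its repeated-index entries set to zero. Define

$$m^0=\sum_{k\le D}\beta_ke_k,\qquad u^0=\bigoplus_{k\le D}(1-\beta_k)\,\phi_{k0}\otimes X_k .$$

We have $\langle X_k,(z/\sqrt d)^{\otimes k}\rangle=k!\,d^{-k}e_k(z)$ and $N(1-\beta_k)a_kk!\,d^{-k}=s\beta_k$. Together with Lemma 2 and (C1), these give

$$\Phi_*=u^0+\mathbb E_Q[m^0\Phi]+O(d^{-1/2}),\qquad\|m^0\|_2\asymp\zeta\sqrt N,\qquad\Big\|\frac Nsu^0-m^0\Big\|_2\lesssim\zeta\sqrt{N/d}.\tag{C5}$$

### 3. A priori bounds

Put

$$R=\Big(I+\sum_\chi\Phi_\chi\Phi_\chi^{\mathsf T}/\lambda_\chi\Big)^{-1},\qquad u=R\Phi_*=\Phi_*-\sum_\chi w_\chi\Phi_\chi,\qquad f_Y=R\sum_\chi Y_\chi\Phi_\chi/\lambda_\chi .$$

Then $u(z_\chi)=\lambda_\chi w_\chi$ and $f_Y(x_*)=w\cdot Y$. A superscript minus marks the system with one input $z$ deleted. With $s^-(z)=\lambda(q)+\langle\Phi,R^-\Phi\rangle$, the Sherman–Morrison formula gives

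$$R=R^--\frac{R^-\Phi\Phi^{\mathsf T}R^-}{s^-(z)},\qquad w_z=\frac{u^-(z)}{s^-(z)},\qquad f_Y(x_*)=f_Y^-(x_*)+w_z\big(Y_z-f_Y^-(z)\big).\tag{C6}$$

**Lemma 3.** *Take between $N/2$ and $N$ independent inputs with laws satisfying (C3). Let $\Sigma=\mathbb E_Q\Phi\Phi^{\mathsf T}$ and $M=I+N\Sigma$. There is a random $\Xi\prec1$ such that, for all $g$ and $Y$,*

$$\sqrt N\|Rg\|_2\le\Xi\|M^{-1/2}g\|,\qquad\sqrt N\|f_Y\|_2\le\Xi|Y|.$$

*Moreover, $\|u\|_2\prec\zeta/\sqrt N$.*

*Proof.* We use the matrix Chernoff bound [17]. If independent positive semidefinite $n\times n$ matrices have norms at most $B$, and their sum has mean at least $\mu I$, then the sum is at least $\mu I/2$ except with probability $ne^{-\mu/8B}$.

Let $T=\lceil d^\vartheta\rceil$ and $M_T=TI+N\Sigma$. Apply the bound to the matrices $M_T^{-1/2}\Phi_\chi\Phi_\chi^{\mathsf T}M_T^{-1/2}\mathbb 1\{q_\chi\le2\}$, together with $T$ copies of $M_T^{-1}$. Their norms are $O(1/T)$.

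By (C3) and Cauchy–Schwarz, $\mathbb E_P[g^2\mathbb 1\{q\le2\}]\ge\|g\|_2^2/2$ for $g\in\mathcal H$. So the mean of the sum is at least $I/4$. Thus $R^{-1}\succeq cM/T$, except with probability $O(d^De^{-cT})$. Since always $R\preceq I$ and $\|M\|=O(N)$, we obtain $\|M^{1/2}RM^{1/2}\|\prec1$.

The first two bounds now follow from $\sqrt N\|g\|_2\le\|M^{1/2}g\|$ and $\|R^{1/2}\sum_\chi Y_\chi\Phi_\chi/\lambda_\chi\|\lesssim|Y|$.

For the last bound, apply $R$ to (C5). We have $\|M^{-1/2}\mathbb E_Q[m^0\Phi]\|\le\|m^0\|_2/\sqrt N\lesssim\zeta$ and $d^{-1/2}\lesssim\zeta$. Finally, $Ru^0=u^0-f_Y$ with $Y_\chi=u^0(z_\chi)$, and $|Y|\prec\sqrt N\|u^0\|_2\lesssim\zeta$. ∎

The functions $u^-$ and $f_Y^-$ are polynomials independent of the deleted input. So (C3) turns these $L^2$ bounds into $\prec$ bounds on their values, and in particular $w_\chi\prec\zeta/\sqrt N$.

We also use the following consequence of Burkholder's inequality. If deleting any one example changes a statistic by $O_\prec(\Delta)$, then the statistic lies within $O_\prec(\sqrt N\Delta)$ of its mean.

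### 4. The weights for i.i.d. inputs

Let the inputs now be i.i.d. with law $\bar\Lambda Q$. Define

$$\bar u=\mathbb Eu,\qquad m(z)=N\,\mathbb E\big[u^-(z)/s^-(z)\big],$$

where the second expectation is over the other $N-1$ inputs. Averaging the definition of $u$ gives

$$g(x_*)=\langle g,\bar u\rangle+(m\bar\Lambda,g)\qquad(g\in\mathcal H).\tag{C7}$$

If $Y_\chi$ is a function of the $\chi$-th example and $Y_\chi\prec a$, then (C6) and Lemma 3 give

$$w\cdot Y=\mathbb E[m(z)Y]+O_\prec(\zeta a).\tag{C8}$$

Put $\delta_0=d^{-1/2}+N^{-1/2}$, $\delta_1=\delta_0+\tau$ and $\omega=d^{-1/2}+\delta_1\zeta$. Note that $\omega/\zeta\le d^{-c}$.

**Lemma 4.**

*(i) There is a deterministic $\hat s=s+O_\prec(\delta_1)$ such that $\|m-N\bar u/\hat s\|_2\prec\delta_0\zeta\sqrt N$.*

*(ii) $\|\bar u-u^0\|\prec\omega$, and $\|m-m^0\|_2+\|m\bar\Lambda-m^0\|_2\prec\omega\sqrt N$.*

*(iii) $\sum_\chi(w_\chi-\bar w)^2=(1+o(1))V+O_\prec(d^{-c}V)$.*

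*Proof.* (i) By (P1) and (C1), the polynomial $\langle\Phi,R^-\Phi\rangle$ has $Q$-variance $O(1/d)$. Its $Q$-mean is $\operatorname{tr}\Sigma R^-$. Deleting an input changes this trace by $O_\prec(1/N)$, by (C6) and Lemma 3. Hence

$$s^-(z)=\hat s+O_\prec(\delta_0),\qquad\hat s=\lambda(1)+\mathbb E\operatorname{tr}\Sigma R^-.$$

Also $\|u-u^-\|_2\prec\zeta/N$. These two facts give the bound on $m$.

To identify $\hat s$, let $G=\Sigma(I+N\Sigma/\hat s)^{-1}$, so that $\|G\|\le\hat s/N$. Start from

$$I=\mathbb ER+N\,\mathbb E\big[R^-\Phi\Phi^{\mathsf T}/s^-(z)\big],$$

multiply by $G$, and take the trace. Replace $R$ by $R^-$, $s^-(z)$ by $\hat s$, and the law of $z$ by $Q$. The result is $\operatorname{tr}G=\mathbb E\operatorname{tr}\Sigma R^-+O_\prec(\delta_1)$.

Let $\Phi^0$ be $\Phi$ with $\phi_k(q)$ replaced by $\phi_{k0}$ and with repeated-index entries deleted. Then $\mathbb E_Q\|\Phi-\Phi^0\|^2=O(1/d)$. So $\Sigma$ is within $O(d^{-1/2})$, in trace norm, of $\mathbb E_Q\Phi^0\Phi^{0\mathsf T}$. The latter has eigenvalues $a_kk!/d^k$ with multiplicities $\binom dk$.

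The map $x\mapsto x/(1+Nx/\hat s)$ is 1-Lipschitz. By Lidskii's inequality, $\operatorname{tr}G=\sum_ka_k(1-\beta_k)+O(d^{-1/2})$, with $\beta_k$ evaluated at $\hat s$. Thus $\hat s$ solves (C4) up to $O_\prec(\delta_1)$.

(ii) Let $b=\bar u-u^0$. By (i), (C2), (C5) and $\|m\|_4\prec\zeta\sqrt N$, both $m-m^0$ and $m\bar\Lambda-m^0$ equal $Nb/s$ up to $O_\prec(\delta_1\zeta\sqrt N)$ in $L^2(Q)$. Test (C5) and (C7) against $b$, and subtract. This gives

$$\|b\|^2+\frac Ns\|b\|_2^2\prec d^{-1/2}\|b\|+\delta_1\zeta\sqrt N\|b\|_2 .$$

Hence $\|b\|+\sqrt N\|b\|_2\prec\omega$, which proves (ii).

(iii) The minimum of (A2) is $\mathcal E=u(x_*)$. Deleting an input changes it by $u^-(z)^2/s^-(z)\prec\zeta^2/N$. So $\mathcal E=u^0(x_*)+b(x_*)+O_\prec(\omega\zeta)$.

Direct computation gives $u^0(x_*)-\|u^0\|^2=s\|m^0\|_2^2/N$. Equation (C7) with $g=u^0$ then yields

$$\langle b,u^0\rangle=s\|m^0\|_2^2/N-(m\bar\Lambda,u^0)\prec\omega\zeta .$$

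By (C5),

$$b(x_*)=\langle b,u^0\rangle+(m^0,b)+O(d^{-1/2}\|b\|)\prec\omega\zeta .$$

Since $u^0(x_*)=s-\lambda(1)+O(1/d)$, we obtain $\mathcal E=s-\lambda(1)+O_\prec(\omega\zeta)$.

All of this holds with $\lambda$ replaced by $\lambda+\mu$, for small $|\mu|$. The function $\mathcal E(\mu)$ is concave, and its derivative at zero is $|w|^2$. From (C4), $ds/d\mu=1/(1-\zeta^2)$ and $d^2s/d\mu^2=O(\zeta^2)$. The difference quotients at $\mu=\pm\sqrt{\omega/\zeta}$ therefore give

$$|w|^2=\frac{\zeta^2}{1-\zeta^2}+O_\prec(d^{-c}\zeta^2).$$

Finally, (C8) and (ii) give $\sum_\chi w_\chi=\beta_0+O_\prec(\omega\sqrt N)$. Thus $N\bar w^2=\beta_0^2/N+O_\prec(\omega\zeta)$, and subtracting proves (iii). ∎

## Appendix D: Gaussian output fluctuations

We return to the deterministic dataset. With $\nu=\overline{y\Lambda}$, we prove that

$$\frac{F-(m,\nu)}{\sqrt V}\Longrightarrow\mathcal N(0,|v|^2/C).\tag{D1}$$

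**Step 1: the substitute laws.** For Gaussian noise there is nothing to do. Otherwise, follow Lindeberg's method and replace the law of each $z_\chi$ in turn by $\Lambda_\chi Q$. Lemma 3 applies to all the intermediate ensembles.

Given the other inputs, (C6) writes $e^{itF/\sqrt V}$ as a constant phase times

$$H=\exp\frac{it\,g_1}{\lambda(1+g_3)+\operatorname{tr}\Sigma R^-+g_2},$$

where

$$g_1=\frac{u^-(z)(y_\chi-f_y^-(z))}{\sqrt V},\qquad g_2=\langle\Phi,R^-\Phi\rangle-\operatorname{tr}\Sigma R^-,\qquad g_3=q-1 .$$

These are polynomials in $z$ of degree at most $6D$, and each is $\prec d^{-1/4}$.

The function $H$ has modulus one and is uniformly smooth near $g=0$. It therefore differs from its Taylor polynomial of order $4J$ by $O(|g|^{4J+1})$. If $24DJ$ moments are matched, this polynomial has the same expectation under both laws. The total change in the characteristic function is $\prec Nd^{-J-1/4}$, which tends to zero.

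**Step 2: i.i.d. inputs within each class.** The output is invariant under permutations within a class. We compare a randomly permuted class with i.i.d. draws from its average law $P$. Sharper comparisons of this kind are due to Han and Niles-Weed [18], but a simple one suffices.

Any two of the laws $\Lambda_\chi Q$ have $\chi^2$ divergence $O(\tau^2)$. By convexity, the same holds between each of them and $P$.

Given the examples already drawn, the next input has law $P_U$, the average over the set $U$ of unused examples. The variance formula for sampling without replacement gives $\mathbb E\chi^2(P_U\|P)\lesssim\tau^2/|U|$. By the chain rule and convexity, the total relative entropy is $O(\tau^2\log N)$, which tends to zero. By Pinsker's inequality, we may take the inputs i.i.d. within each class.

**Step 3: conditioning on balanced classes.** Up to ordering, the resulting ensemble is an i.i.d. sample with uniform labels, conditioned on equal class counts. That event has probability at least $(N+1)^{-C}$. So all the high-probability bounds of Appendix C survive the conditioning.

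Before conditioning, the labels are independent given the inputs $Z$. Their probabilities are $1/C+O_\prec(\tau)$ by (C2), and their means are $\eta(z_\chi)$, where $\eta=\nu/\bar\Lambda$. Put $\tilde w=w-\bar w\mathbf 1$. On the balanced event,

$$F=\sum_\chi\tilde w_\chi\big(y_\chi-\eta(z_\chi)\big)+\sum_\chi w_\chi\eta(z_\chi)-\bar w\sum_\chi\eta(z_\chi).$$

By (C8), the second term is $(m,\nu)+O_\prec(\zeta\tau)$. The third is $O_\prec(\zeta\tau)$, because the $\eta(z_\chi)$ are independent and centered. Both errors are $o(\sqrt V)$.

Let $X$ be the first term divided by $\sqrt V$. Let $T\in\mathbb Z^{C-1}$ be the first $C-1$ class counts minus $N/C$. Then $\mathbb E[T|Z]\prec\sqrt N\tau$. Fix any sequence of designs $Z$ that obeys the high-probability bounds.

We have $|\tilde w|^2\sim V$, $\max_\chi|\tilde w_\chi|=o(\sqrt V)$ and $\sum_\chi\tilde w_\chi=0$. By the Lindeberg–Feller theorem, $X$ and $T/\sqrt N$ converge jointly to independent centered Gaussians, and $X$ has limiting variance $|v|^2/C$.

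To condition on $T=0$, we use Fourier inversion, as in Holst [19]:

$$(2\pi\sqrt N)^{C-1}\,\mathbb E\big[e^{itX}\mathbb 1_{T=0}\,\big|\,Z\big]=\int_{[-\pi\sqrt N,\pi\sqrt N]^{C-1}}\mathbb E\big[e^{itX+ik\cdot T/\sqrt N}\,\big|\,Z\big]\,dk .$$

All label probabilities are bounded below. So the factor of the integrand belonging to $\chi$ has modulus at most $\exp(-c|k|^2/N+O(t^2\tilde w_\chi^2/V))$. Their product is at most $\exp(-c|k|^2+O(t^2))$. Dominated convergence, followed by division by the case $t=0$, proves (D1).

## Appendix E: The class-dependent signal

To finish the proof of Theorem 1, we show that

$$(m,\nu)=\sum_{k=1}^J\beta_k(\epsilon d)^k\pi_k+o(\mathcal S).$$

Let $n$ be a positive integer nearest to $\log_dN$. By Eq. (2), $\beta_kd^{k/2}\lesssim\beta_nd^{n/2}$ for $k\ge1$. Consequently,

$$\zeta\sqrt N\,\tau^n\prec\mathcal S,\qquad\beta_k(\epsilon d)^k\lesssim\tau\mathcal S\ \ (k>n),\qquad1-\beta_k\lesssim d^{-1/2}\ \ (k<n).\tag{E1}$$

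Suppose $k<n$ and $g=\langle A,(z/\sqrt d)^{\otimes k}\rangle$. Then (P2), (C7) and Lemma 4(ii) give

$$(m\bar\Lambda,g)=g(x_*)+O_\prec\big((1-\beta_k+\omega)|A|\big).\tag{E2}$$

### 1. Gaussian noise

Here $\nu=\eta\bar\Lambda$, where

$$\eta=\overline{ye^\ell}\big/\,\overline{e^\ell},\qquad\ell_\chi=\epsilon\,x_\chi\cdot z/p^2,\qquad\max_\chi|\ell_\chi|\prec\tau .$$

The $k$-th derivative of $t\mapsto\eta(tz)$ is a joint cumulant of $y$ and $k$ copies of $\ell$ under a tilted average. It is therefore $O(\max|\ell|^k)$, and

$$\eta=\sum_{k=1}^n\eta_k+O_\prec(\tau^{n+1}).$$

The homogeneous term $\eta_k$ is a combination of products $\ell_{\chi_1}\cdots\ell_{\chi_k}$ with bounded total weight. Thus $\eta_k=\langle A_k,(z/\sqrt d)^{\otimes k}\rangle$, with

$$|A_k|\lesssim(\epsilon d)^k,\qquad\|\eta_k\|_2\lesssim\tau^k,\qquad\eta_k(x_*)=(\epsilon d/p^2)^k\pi_k .$$

The remainder contributes $O_\prec(\zeta\sqrt N\tau^{n+1})=o(\mathcal S)$. Each term with $k<n$ contributes $\beta_k(\epsilon d)^k\pi_k+o(\mathcal S)$, by (E2).

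For $k=n$, Lemma 4(ii) lets us replace $m\bar\Lambda$ by $m^0$, at a cost $O_\prec(\omega\sqrt N\tau^n)=o(\mathcal S)$. We have

$$(e_n,\eta_n)=\langle A_n,X_n\rangle=\eta_n(x_*)+O\big(d^{-1/2}(\epsilon d)^n\big).$$

The products $(e_j,\eta_n)$ vanish for $j>n$, and also for $j=0$ when $n=1$. The remaining ones are $O(d^{j/2}\tau^n)=O(\tau\mathcal S)$. This proves the claim for Gaussian noise.

### 2. Other noise models

Here $n\le2$. We have $\|\nu\|_2\lesssim\tau$, and $(e_k,\Lambda_\chi)$ is the $k$-th elementary symmetric polynomial in the numbers $\epsilon x_{*j}x_{\chi j}$. If $n=1$, then

$$(m,\nu)=(m^0,\nu)+O_\prec(\omega\sqrt N\tau)=\beta_1\epsilon d\,\pi_1+o(\mathcal S).$$

Now let $n=2$, so that $d^{3/2}\le N\le d^{2-\delta}$ and $\zeta\asymp\sqrt N/d$. Put $\eta_1=\epsilon\,\overline{yx}\cdot z$, and split

$$\nu=\eta_1\bar\Lambda+\nu'+\nu'',\qquad\nu'=\epsilon\sum_j\big(\overline{y\psi_j}(z_j)-\overline{yx_j}\,z_j\big).$$

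Expanding the product $\Lambda_\chi$ shows that $\|\nu'\|_2\lesssim\tau$ and $\|\nu''\|_2\lesssim\tau^2$. By (E2), the first piece contributes $\beta_1\epsilon d\,\pi_1+o(\mathcal S)$.

The summands of $\nu'$ are orthogonal to $1$ and $z_j$, so $(m^0,\nu')=0$. They also satisfy the hypothesis of Lemma 2, because $\mathbb Eq_\chi$ does not depend on $\chi$ and $\sum_jx_{\chi j}=0$. Hence $\|\mathbb E_Q[\nu'\Phi]\|\lesssim\epsilon d^{-1/2}$. Lemma 4(i), (C5) and Lemma 4(ii) give

$$|(m,\nu')|\prec d^{-1/2}\zeta\sqrt N\tau+N\omega\epsilon d^{-1/2}\lesssim\epsilon N/d+\zeta\epsilon^2N\le d^{-c}\mathcal S .$$

For the last piece, $\|m^0-\beta_2e_2\|_2\lesssim\sqrt d$. So $(m,\nu'')=\beta_2(e_2,\nu'')+o(\mathcal S)$, and $(e_2,\nu'')=(e_2,\nu)-(e_2\eta_1,\bar\Lambda)$. Under $\Lambda_\chi Q$ we have $\mathbb Ez_j=\epsilon x_{\chi j}$ and $\mathbb Ez_j^2=1+O(\epsilon)$. Therefore

$$(e_2,\nu)=(\epsilon d)^2\Big[\tfrac12\overline{y\rho^2}+O(1/d)\Big],\qquad(e_2\eta_1,\bar\Lambda)=(\epsilon d)^2\big[\overline{y\rho}\;\bar\rho+O(\epsilon+1/d+\tau^2)\big].$$

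In the second formula, the main term comes from monomials in which the coordinate of $\eta_1$ equals one of the two coordinates of $e_2$. The other monomials total $O(\epsilon^4d^3)$. Since $\pi_2=\frac12\overline{y\rho^2}-\overline{y\rho}\,\bar\rho$, Theorem 1 is proved. ∎

## Appendix F: Failure of the centroid rule at weaker corruption

We prove Theorem 2(d) for $\gamma<\frac12\min(\kappa,1)$. Now $\tau$ and $\epsilon\sqrt N$ both grow as powers of $d$. Labels are $y=\pm1$, and we put $q_0=\epsilon^2+p^2$.

In both constructions below, examples are drawn i.i.d. Let $P$ be the law of a corrupted input. It is a fixed finite mixture, each component of which is an affine image of a Gaussian vector and, possibly, an independent uniform vector on a sphere.

On spheres, polynomials of bounded degree satisfy $\|g\|_r\lesssim\|g\|_2$ with constants independent of the dimension [20]. Minkowski's inequality extends this to product measures, and hence to $P$.

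The first two bounds of Lemma 3 therefore hold with $P$ in place of $Q$, and they give $\|u\|_2\prec N^{-1/2}$. Norms $\|\cdot\|_2$ now refer to $P$.

By (P1), replacing $z$ by its pure-noise part changes $s^-(z)$ by $O_\prec(\epsilon)$. The first paragraph of the proof of Lemma 4(i) then gives $s^-(z)=\hat s+O_\prec(\epsilon)$ for a deterministic $\hat s\asymp1$. As before, for $g\in\mathcal H$ and $Y_\chi\prec a$,

$$\|m-N\bar u/\hat s\|_2\prec\epsilon\sqrt N,\qquad g(x_*)=\langle g,\bar u\rangle+\mathbb E[mg],\qquad w\cdot Y=\mathbb E[mY]+O_\prec(a).\tag{F1}$$

### 1. The range $2\gamma<\kappa\le3\gamma$

Here $N\epsilon/d\le d^{-c}$. Use orthonormal coordinates whose first two axes $\mathbf e_1,\mathbf e_2$ are orthogonal to $\mathbf 1$. Let

$$x=\sqrt d\,(\alpha_1\mathbf e_1+\alpha_2\mathbf e_2),\qquad y=\alpha_1+\alpha_2,\qquad x_*=\sqrt{d/5}\,(\mathbf e_1-2\mathbf e_2).$$

The vector $\alpha$ takes the values $\pm(1,0)$ with probability $3/8$ each, and $\pm(0,1)$ with probability $1/8$ each. Then $\mathbb E[y\rho]=1/(4\sqrt5)>0$.

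For $j=1,2$, we have $z_j=\tau\alpha_j+p\xi_j$. Write $\alpha_j=c_jz_j+r_j$, with $r_j$ orthogonal to $z_j$. Then

$$c_j\sim1/\tau,\qquad r_j=O(\tau^{-2})\alpha_j-c_jp\xi_j,$$

and $r_j$ is orthogonal to $1$, $z_1$ and $z_2$.

Let $\Psi$ be $\Phi$ minus its first-order Taylor polynomial in $(z_1,z_2)$ at zero. By (P1), $\|\Psi\|\prec\tau^2/d$ and $\|\partial_j\Psi\|\prec\tau/d$. Gaussian integration by parts gives $\|\mathbb E[r_j\Phi]\|=\|\mathbb E[r_j\Psi]\|\prec1/d$. By (F1),

$$\sum_\chi w_\chi r_{\chi j}\prec N/d+\sqrt{N/d}+1/\tau\le d^{-c}/\epsilon .$$

Next put $g_j=\phi_1(q_0)\otimes\mathbf e_j$. As in the proof of Lemma 2,

$$\mathbb E[\Phi|x]=\bigoplus_k\phi_k(q_0)\otimes(\epsilon x/\sqrt d)^{\otimes k}+O(d^{-1/2}).$$

Hence

$$\overline{\alpha_j\Phi}=\epsilon\,\mathbb E[\alpha_j^2]\,g_j+O_\prec(\epsilon^2+d^{-1/2}+N^{-1/2}).$$

Its inner product with $u$ is $\overline{\alpha_j\lambda w}=O(N^{-1/2})$, so $\langle u,g_j\rangle\prec d^{-c}$. On the other hand, $u=\Phi_*-\sum_\chi w_\chi\Phi_\chi$ gives

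$$\sqrt d\,\langle u,g_j\rangle=|\phi_1(q_0)|^2\Big(x_{*j}-\sum_\chi w_\chi z_{\chi j}\Big)+O_\prec(\epsilon\sqrt d+\epsilon\sqrt N).$$

Thus $\sum_\chi w_\chi z_{\chi j}=x_{*j}+O_\prec(d^{1/2-c})$. Combining the two estimates,

$$F=-\frac{1+o(1)}{\sqrt5\,\epsilon}+O_\prec(d^{-c}/\epsilon).$$

For $8\mid N$, the four frequencies are attained exactly with probability at least $(N+1)^{-4}$. Conditioning on this event gives the required deterministic dataset.

### 2. The range $\kappa>3\gamma$

Take $D>\kappa/(2\gamma)+1$. Let $x=\rho x_*+\sqrt{1-\rho^2}\,x_\perp$. Here $\rho$ is uniform on $2D+1$ equally spaced points from $-1$ to $1$, and $x_\perp$ is uniform among normalized vectors orthogonal to $x_*$. We choose the labels at the end, since $m$ does not depend on them.

**Decomposition.** Replace $\mathcal H$ by the span of the $\Phi(z)$, viewed as a space of functions. The orthogonal group of $\mathbf 1^\perp$ acts unitarily on it. So $\mathcal H$ splits orthogonally according to harmonic degree $k\le D$ on $\mathbf 1^\perp$.

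Put $t=x_*\cdot z/d$ and $t'=\mathbf 1\cdot z/d$. The function $\bar u$ is invariant under the stabilizer of $x_*$, so

$$\bar u=\sum_{k\le D}u_k(q,t')H_k .$$

The $u_k$ are polynomials of bounded degree, and $H_k$ is the zonal harmonic with $H_k(x_*)=1$. The Gegenbauer formula gives

$$H_k=(1+O(1/d))\,t^k+\sum_{1\le a\le k/2}O(d^{-a})\,t^{k-2a}(q-t'^2)^a .$$

So $\|H_k\|=O(1)$ by (P2), and $\epsilon^{-k}H_k-\rho^k\to0$ in every $L^r$.

For any $g=g_k(q,t')H_k\in\mathcal H$, evaluation on the plane spanned by $x_*$ and $\mathbf 1$ shows that all coefficients of $g_k$ are $O(\|g\|)$. In particular,

$$g(x_*)=g_k(q_0,0)+O(\epsilon\|g\|).\tag{F2}$$

The vector $\hat r=\sqrt d\,(q-q_0,t')$ converges, with all moments, to a nondegenerate Gaussian vector $G$ independent of $\rho$. Write

$$\frac N{\hat s}\,\epsilon^ku_k(q,t')=A\,U_k(\hat r),$$

where $A\ge0$ is chosen so that the largest coefficient among all the $U_k$ has modulus one.

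**The amplitude is large.** Choose $k$ with $\epsilon^{1/2}\le\epsilon^k\sqrt N\le\epsilon^{-1/2}$. Let $g$ be the degree-$k$ component of $\Phi_*$. Then

$$g(x_*)=\|g\|^2\ge\|H_k\|^{-2}\gtrsim1,\qquad\|g\|_2\lesssim\epsilon^k,\qquad\langle g,\bar u\rangle=u_k(1,0).$$

Equations (F1) and (F2) give

$$1\prec\frac A{N\epsilon^k}+\epsilon+(A+\epsilon\sqrt N)\epsilon^k\lesssim\frac A{\sqrt{N\epsilon}}+\epsilon^{1/2}.$$

Thus $\sqrt{N\epsilon}\prec A$. Since $\kappa>3\gamma$, $A$ exceeds both $\epsilon\sqrt N$ and $1/\epsilon$ by a power of $d$.

**The limiting weight.** Pass to a subsequence along which the $U_k$ converge, and use the same symbols for their limits. Put

$$U=\sum_kU_k(G)\rho^k\neq0,\qquad W(\rho)=\mathbb E[U|\rho].$$

By (F1), $m/A$ may be replaced by $U$ in the limit of each expectation below. Taking $g=1$ and $g=t$ in (F1) gives $\mathbb Em=O(1)$ and $\mathbb E[mt]=O(1)$. Since $A\epsilon\to\infty$, we obtain $\mathbb EW=\mathbb E[W\rho]=0$.

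We claim that $W\ne0$. Suppose otherwise, and let $g=\sum u_kH_k$, summed over those $k$ for which the limit $U_k$ is nonconstant. The omitted part of $U$ is a function of $\rho$, so it is orthogonal to $U$. Therefore

$$\mathbb E[mg]=\frac{\hat sA^2}N\big(\mathbb EU^2+o(1)\big),\qquad\langle g,\bar u\rangle=\|g\|^2 .$$

For each retained $k$, the constant coefficient of $U_k$ is at most a constant times one of its higher coefficients. Hence $u_k(q_0,0)=O(d^{-1/2}\|g\|)$, and (F2) gives $g(x_*)=O(\epsilon\|g\|)$.

Equation (F1) now reads $\|g\|^2+cA^2/N\lesssim\epsilon\|g\|$. This forces $A\lesssim\epsilon\sqrt N$, a contradiction.

**The labels.** Draw labels with $\mathbb E[y|x]=c\,(\rho-W(\rho))$. Then $\mathbb Ey=0$ and $\mathbb E[y\rho]=c\,\mathbb E\rho^2>0$. But (F1) gives

$$F=-cA\big(\mathbb EW^2+o(1)\big)+O_\prec(1).$$

For even $N$, the classes are balanced with probability at least $1/(N+1)$. After conditioning on this event, we still have $F\le-1$ with probability tending to one. By Hoeffding's inequality, the empirical centroid rule also keeps its margin. Fubini's theorem then supplies a deterministic dataset with both properties. This completes the proof of Theorem 2. ∎
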